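# How many past gradients can be transported? Matching bounds beyond quadratics at small noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic, implicit gradient transport (IGT) uses each stochastic gradient twice: to approach the optimum and to average out the noise. We determine how much of this survives on other smooth, strongly convex functions, for a fixed condition number, small noise, unrestricted dimension and one gradient per sample. Let $D$ be the number of optimally accelerated steps needed to reach the noise level $\sigma$. If the gradient is Hölder smooth of order $s>1$, every method loses the equivalent of $D/s-O(1)$ samples in the worst case, at every horizon $T\ge D$. For analytic functions, every method loses $\Omega(\sqrt D)$ samples when $D\le T\le\sigma^{-1/2}$. Both bounds hold for randomized methods, with Gaussian noise and component functions that share their Hessian. For light-tailed noise of known level and horizons from slightly above $D$ onwards, a transport method matches the first bound up to an additive $O(\log D)$ and the second up to a constant factor. In particular, with a Lipschitz Hessian, keeping the optimal linear rate doubles the best possible constant in the $O(1/T)$ variance term.

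## 1 Introduction

Consider the problem

$$\theta^*=\arg\min_\theta f(\theta),$$

where $f$ is $\mu$-strongly convex and $L$-smooth, and each sample provides one noisy evaluation of $g=\nabla f$, with variance at most $\sigma^2$. Two obstacles limit the squared error after $T$ samples. The first is deterministic: even on quadratics, the error cannot decay faster than $\rho^{2T}$ [16], where

$$\rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

Reaching the noise level therefore takes about

$$D=\frac{\log(1/\sigma)}{\log(1/\rho)}$$

steps. The second is statistical: the error cannot be much smaller than $\sigma^2/(\mu^2T)$.

Multistage methods [3, 9] deal with these obstacles one after the other, so the early samples do little to reduce the final variance. Arnold et al. [2] showed that this is unnecessary when all component functions are quadratics with the same Hessian. Their IGT estimator carries every past gradient to the current iterate. On other functions they forget the oldest gradients by tail averaging, and the fraction to keep is a hyperparameter.

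We ask how much *any* method must forget. Write the minimax risk as

$$\mathcal R(T,\sigma)=\frac{\sigma^2}{\mu^2\,(T-W)}.\tag{1}$$

This defines the number $W$ of lost samples, a deficiency in the sense of Hodges and Lehmann [11]. For fixed $\mu<L$, small light-tailed noise of known level and unrestricted dimension, we obtain the following values.

| Objective | Lost samples $W$ | Horizons |
|---|---|---|
| Quadratic | $O(1)$ | $T\ge D+C\log D$ |
| Analytic | $\Theta(\sqrt D)$ | $D+C\sqrt D\le T\le\sigma^{-1/2}$ |
| Gradient Hölder of order $s>1$ | $D/s+O(\log D)$ | $T\ge D+C\log D$ |

The first row is a routine sharpening of [2]. The other two are our contribution, and they rest on three ideas: a) the last digits of the optimum can be hidden in a ball that takes $D/s$ steps to find; b) an analytic perturbation cannot be confined to a ball, but it can vanish at the $\Omega(\sqrt D)$ farthest queries; c) a method can keep the optimal linear rate while grouping its queries into a few tiny clusters, each of which is cheap to transport.

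## 2 Transport and other approaches to the early samples

### 2.1 Averaging and restarting

Iterate averaging is asymptotically efficient [18]. Its finite-time analysis [4] and later variance-reduced methods [13, 15] give upper bounds on the lower-order terms. The latter methods evaluate samples at more than one point, which our model excludes. On quadratics, acceleration can also be combined with averaging [7].

For general smooth, strongly convex functions, Ghadimi and Lan [9] and Aybat et al. [3] match both classical lower bounds up to constant factors in the number of samples. Theorem 4.1 of [3], for example, bounds the excess loss by $O(\sigma^2/(\mu(T-n_1)))$, where $n_1$ is the length of the first stage. The classical lower bounds hold separately, and already on quadratics, so they cannot say whether such a subtraction is needed. Exact results are known without noise [8], and trade-offs between speed and noise have been studied for families of methods with constant parameters [21]. We know of no earlier bound that ties the number of lost samples to higher-order smoothness.

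### 2.2 Transport beyond quadratics

Cutkosky and Mehta [6] analysed IGT under a Lipschitz Hessian, and Jang and Lee [12] extended their analysis to other update rules. He [10] used several extrapolation points, with weights given by polynomial interpolation, to exploit higher-order smoothness. These works bound the cost of finding stationary points of nonconvex functions. Our transport formula uses the same interpolation idea as [10], applied once per cluster of queries.

## 3 The limits of gradient transport

### 3.1 Setting

Fix $0<\mu<L$ and $M,R>0$. Every objective is defined on some $\mathbb R^d$ and satisfies $\mu I\preceq\nabla^2f\preceq LI$ and $\|\theta^*\|\le R$. Derivatives are measured in operator norm. We consider three classes.

- $\mathcal Q$ contains the quadratics.
- $\mathcal A$ contains the analytic functions with $\|\nabla^jg\|\le Mj!$ for all $j\ge2$.
- $\mathcal H_s$, for $s>1$ and $p=\lceil s\rceil-1$, contains the functions with $\|\nabla^jg\|\le M$ for $2\le j\le p$ and $\|\nabla^pg(\theta)-\nabla^pg(\theta')\|\le M\|\theta-\theta'\|^{s-p}$.

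Thus $\mathcal H_2$ is the class with an $M$-Lipschitz Hessian.

**Assumption 3.1.** A query $y_t$ returns $G(y_t)=g(y_t)+\xi_t$. Given the past,

$$\mathbb E\,\xi_t=0,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2,\qquad \mathbb E\,e^{\|\xi_t\|/\sigma}\le3 .$$

A method may be randomized, may query anywhere, and knows the class, $d$ and $\sigma$. The minimax risk $\mathcal R(T,\sigma)$ is the infimum, over methods making $T$ queries, of the supremum of $\mathbb E\|\hat\theta-\theta^*\|^2$ over dimensions, functions in the class and admissible noises.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\mu,L,M,R,s$. **All statements assume $0<\sigma\le\sigma_0$**, where $\sigma_0$ depends on the same quantities.

### 3.2 The ideal case

We start with the benchmark set by IGT.

**Proposition 3.1.** On $\mathcal Q$, we have $-1\le W\le C$ for all $T\ge D+C\log D$. The upper bound is attained by Heavyball-IGT [2, Algorithm 1] with stepsize $\alpha=4/(\sqrt L+\sqrt\mu)^2$ and momentum $\rho^2$.

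### 3.3 Samples that every method loses

**Proposition 3.2 (Finite smoothness).** On $\mathcal H_s$, for every $T\ge D/s$,

$$\mathcal R(T,\sigma)\ge\frac{\sigma^2}{\mu^2\,(T-D/s+C)} .$$

The hard functions are exactly quadratic outside a ball of radius $O(\sigma^{1/s})$. Inside it, the gradient is shifted by an unknown vector of size $\sigma$. Queries outside the ball say nothing about this vector.

Letting $s$ grow might suggest that analytic functions behave like quadratics. The next result shows that they do not.

**Proposition 3.3 (Analytic functions).** On $\mathcal A$, for $D\le T\le\sigma^{-1/2}$,

$$\mathcal R(T,\sigma)\ge\frac{\sigma^2}{\mu^2\,(T-\sqrt D/8)} .$$

Both propositions are proved in Appendix B. They use the component functions $f(\theta)+\langle\xi,\theta\rangle$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$, which all have the same Hessian at every point. Of the two requirements in [2, Assumption 3.1], only that of being quadratic is dropped.

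## 4 Matching the bounds by transporting clusters

Let $\ell_0,\dots,\ell_p$ be the Lagrange basis polynomials for the nodes $0,\dots,p$, and let $\lambda=2^{p+1}D^4$. With $p+1$ queries, we estimate $g(y')-g(y)$ by

$$\mathsf T_p(y,y')=\sum_{j=1}^p\ell_j(1/\lambda)\,\big[G(y+j\lambda(y'-y))-G(y)\big].$$

Taking instead $p=1$ and $\lambda=t+1$ gives the extrapolation of IGT. The queries in $\mathsf T_p$ receive tiny weights, so they add little noise but count as lost. We can therefore afford only a few transports.

To need only a few, we solve a rescaled copy of the problem near the current point and then extrapolate. This is a form of Jacobian-free Newton step [14]. Here *heavy ball* [17] means

$$y_{i+1}=y_i-\alpha\,(\text{gradient estimate at }y_i)+\rho^2(y_i-y_{i-1}),\qquad y_{-1}=y_0 .$$

The routine $\mathrm{Newton}(x,v,\tau,n)$ queries $G(x)$ once. It then runs $n$ heavy ball steps from $y_0=x$ with the estimates $G(y_i)-G(x)+\tau v$, and returns $x+(y_n-x)/\tau$.

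Put $\phi_n=(n+1)\rho^n$ and choose the following parameters.

| Class | $\beta$ | $r_0$ | $p_k$ |
|---|---|---|---|
| $\mathcal H_s$ | $\min(1,s-1)$ | $\sigma^{1/s}D^{-6}$ | $\lceil s\rceil-1$ |
| $\mathcal A$ | $1$ | $\exp(-4\sqrt{\log(1/\sigma)})$ | $\lceil4\log\sigma/\log r_k\rceil$ |

Let $r_{k+1}=\max(r_k^{1+\beta/4},\sigma D^3)$, and let $K$ be the first index with $r_K=\sigma D^3$. Let $n_k$ be the least positive integer with $\phi_{n_k}\le r_{k+1}/(Dr_k)$, and put $N=\sum_{k<K}n_k$.

> **Algorithm 1: Cluster transport**
>
> 1. Starting from $0$, take $O(1)$ gradient steps of size $1/L$, then $\log r_0/\log\rho+O(\log D)$ heavy ball steps. Call the result $x_0$.
> 2. For $k=0,\dots,K-1$, set $x_{k+1}=\mathrm{Newton}(x_k,G(x_k),\sigma D^3/r_{k+1},n_k)$. Record the mean $\bar y_k$ of its $n_k$ heavy ball queries and the mean $\bar G_k$ of their answers.
> 3. Set $v=\sum_{k<K}\frac{n_k}N\big(\bar G_k+\mathsf T_{p_k}(\bar y_k,x_K)\big)$.
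> 4. Compute $\mathrm{Newton}(x_K,v,D^4,n)$ for the least $n$ with $\phi_n\le D^{-5}$. Let $\theta$ be its projection on the ball of radius $R$.
> 5. For $j=j_0,j_0+1,\dots$, where $j_0=N-O(1)$, set $\theta\leftarrow\theta-G(\theta)/(\mu(j+1))$.

The constants in steps 1 and 5 are fixed in Appendix C, where we prove the following result.

**Proposition 4.1.** Under Assumption 3.1, Algorithm 1 achieves

- $W\le D/s+C\log D$ on $\mathcal H_s$, for all $T\ge D+C\log D$;
- $W\le C\sqrt D$ on $\mathcal A$, for all $T\ge D+C\sqrt D$.

The noise may depend on the query, so this result does not need the components to share a Hessian.

## 5 Impact of smoothness on bias and variance

The guarantees in [2] add a linearly decaying bias to a variance of order $1/T$. We can now say how good a guarantee of this shape can be.

**Proposition 5.1.** The following hold on $\mathcal H_s$.

(a) Let $\varepsilon\le\sigma$ and $S=\sigma^2/(\mu^2\varepsilon^2)$. The least $T$ with $\mathcal R(T,\sigma)\le\varepsilon^2$ is

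$$\max\{D,\;S+D/s\}+O(\log D).$$

(b) Consider the numbers $V$ for which there is an $A$ such that

$$\mathcal R(T,\sigma)\le AT^A\rho^{2T}+V\frac{\sigma^2}{\mu^2T}$$

for all $T\ge1$ and all sufficiently small $\sigma$. Their infimum is $s/(s-1)$.

On quadratics the corresponding values are $\max\{D,S\}$ and $1$. The ratio of the sample complexities is thus at most about $1+1/s$. It is largest when $S=D$, where the two obstacles are equally costly.

## 6 Conclusion and open questions

The lossless reuse of gradients achieved by IGT does not extend beyond quadratics, even to analytic functions. Smoothness of order $s$ allows all but a fraction $1/s$ of the first $D$ samples to be recovered, and no more.

Several questions remain. We have not found the constant in front of $\sqrt D$, or tracked how $\sigma_0$ and the remainders depend on the condition number. The lower bounds need a large dimension. Finally, Algorithm 1 needs to know $\sigma$, whereas IGT does not, and we do not know whether adapting to $\sigma$ costs further samples.

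## A Heavy ball and the quadratic case

Let $U_k$ be the Chebyshev polynomials of the second kind. They satisfy $|U_k|\le k+1$ on $[-1,1]$. Since $\alpha\mu=(1-\rho)^2$ and $\alpha L=(1+\rho)^2$, the matrix $Y=((1+\rho^2)I-\alpha H)/(2\rho)$ has norm at most $1$ whenever $\mu I\preceq H\preceq LI$.

Suppose heavy ball, with displacement $\Delta_k$ from a fixed point, uses the estimates $H\Delta_k+e_k$. Then $\Delta_{k+1}=2\rho Y\Delta_k-\rho^2\Delta_{k-1}-\alpha e_k$. With $A_k=\rho^kU_k(Y)$ and $A_{-1}=0$, this gives

$$\Delta_k=(A_k-\rho^2A_{k-1})\Delta_0-\alpha\sum_{j<k}A_{k-1-j}e_j .\tag{2}$$

Here $\|A_k\|\le\phi_k$ and $\alpha\sum_k\phi_k=1/\mu$. The first term has norm at most $2\phi_k\|\Delta_0\|$.

**Proof of the upper bound in Proposition 3.1.** On a quadratic, the IGT estimate equals $g(\theta_j)+\frac1{j+1}\sum_{i=0}^j\xi_i$ [2, Lemma D.1]. By (2), the matrix multiplying $\xi_i$ in $\theta_T-\theta^*$ has norm at most

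$$\alpha\sum_{k<T}\frac{\phi_k}{T-k}\le\alpha\sum_k\phi_k\Big(\frac1T+\frac{k(k+1)}{T^2}\Big)\le\frac1{\mu T}+\frac C{T^2}.$$

The noises are martingale differences, so the risk is at most $4\phi_T^2R^2+\sigma^2/(\mu^2T)+C\sigma^2/T^2$. For $T\ge D+C\log D$ we have $\phi_T\le\sigma/T$, and hence $W\le C$. ∎

## B Proofs of the lower bounds

We first prove two lemmas. The first gives the classical rate of [16] for randomized methods. Its conditioning argument is standard in lower bounds for matrix-vector queries [20].

**Lemma B.1.** Let $1\le n\le2D$ and $\gamma>0$. There are a dimension $m$ and a random quadratic $Q$ on $\mathbb R^m$, with Hessian spectrum in $[\mu+D^{-2},L-D^{-2}]$ and minimizer $\|x^*\|\le R/2$, with the following property. For any randomized method querying $\nabla Q$ exactly, with probability at least $1-\gamma$,

$$\|x_t-x^*\|\ge c_0\rho^n\quad\text{for all }t\le n .$$

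The constant $c_0>0$ depends only on $\mu,L,R$.

*Proof.* Let $X$ be an $m\times m$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/m$, and let $e$ be a fixed unit vector. All limits are in probability as $m\to\infty$, with $\sigma$ and $n$ fixed.

We use two standard facts [1]. First, $\|X\|\to2$. Second, $\langle e,\psi(X)e\rangle$ tends to the integral of $\psi$ against the semicircle law, for any $\psi$ continuous near $[-2,2]$. The polynomials $U_j(\cdot/2)$ are orthonormal for this law. Hence the vectors $q_j=U_j(X/2)e$ satisfy, for $j\ge1$,

$$\|q_j\|\to1,\qquad\langle e,q_j\rangle\to0,\qquad Xq_j=q_{j-1}+q_{j+1}.$$

Put $\varrho=\rho-1/D$ and $b=R(1-\varrho)/4$. Define $Q$ by

$$\alpha\nabla Q(x)=\big((1+\varrho^2)I-\varrho X\big)x-be .$$

The limiting spectrum of its Hessian lies in $[\mu+c/D,L-c/D]$. The identity $(1-\varrho t+\varrho^2)^{-1}=\sum_j\varrho^jU_j(t/2)$ gives

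$$\langle x^*,q_j\rangle\to b\varrho^j,\qquad\|x^*\|\to b/\sqrt{1-\varrho^2}\le R/4 .$$

The required bounds on the spectrum and on $x^*$ thus hold with probability tending to one. We condition on them at the end.

Fix any sequence of deterministic methods, one for each $m$. By Gram–Schmidt we may assume that they query orthonormal vectors $v_1,v_2,\dots$ and observe $Xv_k$. Let

$$E_k=\mathrm{span}(e,v_1,Xv_1,\dots,v_k,Xv_k),$$

and let $\Pi_k$ project on the orthogonal complement of $v_1,\dots,v_k$. Given the first $k$ answers, $X-\Pi_kX\Pi_k$ is known and has range in $E_k$. The block $\Pi_kX\Pi_k$ is distributed as $\Pi_k\tilde X\Pi_k$ for an independent copy $\tilde X$. This follows by induction from rotation invariance and independence of the entries. Consequently, the conditional law of $q_j$ is invariant under rotations that fix $E_k$ pointwise.

Write $P_E$ for the projection on $E$. We claim that $\|P_{E_k}q_j\|\to0$ for every $j>k$. This holds for $k=0$. Assume it for $k$, and let $E'=E_k+\mathbb Rv_{k+1}$.

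The space $E'$ adds at most one direction to $E_k$, and this direction is determined by the past. By the invariance above, its squared inner product with $q_j/\|q_j\|$ has mean at most $1/(m-2k-1)$. So $\|P_{E'}q_j\|\to0$ for $j>k$.

Next, $w=(I-P_{E'})Xv_{k+1}$ is conditionally $\mathcal N(0,(I-P_{E'})/m)$, so $\|w\|\to1$. For $j>k+1$,

$$\langle w,q_j\rangle=\langle v_{k+1},q_{j-1}+q_{j+1}\rangle-\langle Xv_{k+1},P_{E'}q_j\rangle\to0 .$$

Since $E_{k+1}=E'\oplus\mathbb Rw$, the claim follows.

The first $n$ original queries lie in $E_n$, and every $x\in E_n$ satisfies

$$\|x-x^*\|\,\|q_{n+1}\|\ge|\langle x^*,(I-P_{E_n})q_{n+1}\rangle|\to b\varrho^{n+1}.$$

As $n\le2D$, the limit is at least $2c_0\rho^n$ for a suitable $c_0$. The sequence of methods was arbitrary, so the failure probability tends to zero uniformly over deterministic methods. Averaging over the random seed covers randomized ones. ∎

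We now add $k$ coordinates. Write $\theta=(x,z)\in\mathbb R^m\times\mathbb R^k$, $d=m+k$ and $\bar\theta=(x^*,0)$. Our hard functions have the form

$$f_B(\theta)=f_0(\theta)-\langle z,B\Phi(\theta)\rangle .$$

The smooth maps $f_0$ and $\Phi:\mathbb R^d\to\mathbb R^J$ are determined by $Q$. They satisfy $\|\Phi(\bar\theta)\|=1$, and $J$ does not depend on $k$. The $k\times J$ matrix $B$ is independent of $Q$ and has independent $\mathcal N(0,\eta^2/d)$ entries.

The noise is $\mathcal N(0,\sigma^2I/d)$. It satisfies Assumption 3.1 for large $d$, since $\mathbb Ee^{\|\xi\|/\sigma}\le e^{1/2}(1-1/d)^{-d/2}\to e$.

**Lemma B.2.** Suppose that, for all large $k$, the following hold with numbers $\nu>0$, $\zeta\ge0$ and $n\le T$ that do not depend on $k$.

(i) If $\|B\|\le2\eta$, then $f_B$ is in the class, and the $z$-part $z^*$ of its minimizer satisfies $\|\nu z^*-B\Phi(\bar\theta)\|\le\zeta$.

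(ii) For any method, with probability at least $1-\gamma$, there is a vector $w$ with $\|w\|\le\eta/\sigma$ such that $h=\langle w,\Phi\rangle$ satisfies $h(\bar\theta)=1$ and $\sum_{t\le T}h(y_t)^2\le T-n$. This vector may depend on $Q$ and on all the queries.

Then

$$\nu\sqrt{\mathcal R(T,\sigma)}+\zeta\ge\sigma\sqrt{\frac{1-\gamma}{T-n+1}} .$$

*Proof.* Run a method on $f_B$, and condition on $Q$, the seed and all the answers. Each query is a function of the seed and earlier answers. Each answer is affine in $B$, plus Gaussian noise. By Bayes' formula, the conditional law of $B$ is therefore Gaussian, with precision form

$$\mathcal P(B')=\frac d{\eta^2}\|B'\|_F^2+\frac d{\sigma^2}\sum_{t\le T}\big\|\nabla_\theta\langle z,B'\Phi(\theta)\rangle\big|_{\theta=y_t}\big\|^2 .$$

A linear functional $l$ has conditional variance $\sup_{B'}l(B')^2/\mathcal P(B')$.

On the event in (ii), take a unit vector $a\in\mathbb R^k$ orthogonal to the $z$-parts of all the queries, and let $B'=aw^\top$. The gradient above is then $h(y_t)(0,a)$, so $\mathcal P(B')\le d(T-n+1)/\sigma^2$. It follows that $\langle a,B\Phi(\bar\theta)\rangle$ has conditional variance at least $\sigma^2/(d(T-n+1))$. There are at least $k-T$ orthonormal choices of $a$. Every estimator of $B\Phi(\bar\theta)$ thus has mean squared error at least

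$$(1-\gamma)\,\frac{k-T}d\,\frac{\sigma^2}{T-n+1}.$$

Apply this to $\nu\hat z$, where $\hat z$ is the $z$-part of the output. We may assume $\|\hat z\|\le R$, since projecting the output does not increase the risk. Let $\mathcal R'$ be the worst-case risk of the method. By (i), the event $\|B\|\le2\eta$ contributes at most $(\nu\sqrt{\mathcal R'}+\zeta)^2$.

As $k\to\infty$ we have $B^\top B\to\eta^2I$, so the complementary event has vanishing probability. Its contribution vanishes too, because $B\Phi(\bar\theta)$ has a bounded fourth moment. Let $k\to\infty$ and take the infimum over methods. ∎

The lower bound in Proposition 3.1 follows by taking $f_0=Q(x)+\frac\mu2\|z\|^2$, $\Phi=1$, $\eta=\sigma$, $\nu=\mu$ and $\zeta=n=0$.

### B.1 Proof of Proposition 3.2

Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$\omega(u)=\frac12\int_0^{\|u\|^2}\psi(t)\,dt,\qquad\chi(u)=\psi(\|u\|^2/2).$$

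The derivatives of orders $2,\dots,p+2$ of $\omega$, and of $\langle a,u\rangle\chi(u)$ for unit vectors $a$, are bounded by some $C_0\ge1$. By the chain rule, $C_0$ does not depend on the dimension.

Let $r=(8C_0^2\sigma/M)^{1/s}$, $\delta=2C_0\sigma/r$ and $u=(\theta-\bar\theta)/r$. Choose an integer $n\le D/s$ with $n=D/s-O(1)$ and $c_0\rho^n\ge2r$, and take $Q$ from Lemma B.1. With $J=1$ and $\eta=\sigma$, set

$$f_B(\theta)=Q(x)+\frac{\mu+\delta}2\|z\|^2-P(\theta),\qquad P(\theta)=\delta r^2\omega(u)+\langle z,B\rangle\chi(u).$$

This has the required form, with $\Phi(\theta)=\chi(u)$.

*Condition (i).* Suppose $\|B\|\le2\sigma$. Where $\|u\|^2\le2$, the second term of $P$ is linear and $\nabla^2\omega=\psi I+2\psi'uu^\top\preceq I$. Elsewhere $\omega$ is constant, and the Hessian of the second term has norm at most $C_0\|B\|/r\le\delta$. Hence

$$-C_0\delta I\preceq\nabla^2P\preceq\delta I .$$

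Since $\delta=O(\sigma^{1-1/s})=o(D^{-2})$, we get $\mu I\preceq\nabla^2f_B\preceq LI$.

By scaling, $\|\nabla^{j+1}P\|\le2C_0\delta r^{1-j}$ for $1\le j\le p+1$. Use the case $j=p$ at distances above $r$, and the case $j=p+1$ at distances below $r$. This shows that $\nabla^{p+1}P$ is $(s-p)$-Hölder with constant $4C_0\delta r^{1-s}=M$. As $r\le1$, the bounds for $2\le j\le p$ are also at most $M$.

Where $\|u\|\le1$, the gradient of $f_B$ is $(\nabla Q(x)-\delta(x-x^*),\ \mu z-B)$. Since $2\sigma/\mu\le\min(r,R/2)$, the minimizer is $(x^*,B/\mu)$ and has norm at most $R$. Thus (i) holds with $\nu=\mu$ and $\zeta=0$.

*Condition (ii).* Until some query has $\|x-x^*\|<2r$, the answers are $(\nabla Q(x),(\mu+\delta)z)$ plus noise. These can be simulated from an exact oracle for $\nabla Q$. By Lemma B.1, with probability at least $1-\gamma$, the first $n$ queries all have $\chi=0$. Since $0\le\chi\le1$, condition (ii) holds with $w=1$.

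Lemma B.2, with $\gamma\to0$, gives $\mathcal R\ge\sigma^2/(\mu^2(T-n+1))$. ∎

### B.2 Proof of Proposition 3.3

Let $n=\lfloor\sqrt D/7\rfloor$, $\eta=\sigma^{0.95}$ and $\delta=\sigma^{0.9}$. Take $Q$ from Lemma B.1. We map $\mathbb R^m$ to the unit sphere by inverse stereographic projection:

$$\pi(x)=\frac{(8x,\ 16-x\cdot x)}{16+x\cdot x}.$$

Define

$$f_0(\theta)=Q(x)+\frac{\mu+\delta}2\|z\|^2,\qquad\Phi(\theta)=\frac{16}{16+z\cdot z}\Big(\frac{(1,\pi(x))}{\sqrt2}\Big)^{\otimes n},$$

and write $P(\theta)=\langle z,B\Phi(\theta)\rangle$.

*Condition (i).* Suppose $\|B\|\le2\eta$. If a complex vector $v$ has $\|\mathrm{Im}\,v\|\le2$, then $|16+v\cdot v|\ge12+\|\mathrm{Re}\,v\|^2$. So $\pi(x)$ and $16z/(16+z\cdot z)$ are holomorphic and bounded by an absolute constant on the tube $\|\mathrm{Im}\,\theta\|\le2$. On this tube $|P|\le C^{n+1}\eta\le\delta$, because $C^n=\sigma^{-o(1)}$.

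The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal [5]. Cauchy's estimate along lines therefore gives

$$\|\nabla^jP\|\le\delta\,2^{-j}j!\qquad(j\ge1).$$

In particular $\|\nabla P\|\le\delta$ and $\|\nabla^2P\|\le\delta$, while $\|\nabla^{j+1}P\|\le Mj!$. Thus $f_B$ meets the bounds on curvature and derivatives. Its minimizer lies within $\delta/\mu\le R/2$ of $\bar\theta$, so $f_B\in\mathcal A$.

Finally, $(\mu+\delta)z^*=\nabla_zP(\theta^*)$ and $\nabla_zP(\bar\theta)=B\Phi(\bar\theta)$. Hence (i) holds with $\nu=\mu+\delta$ and $\zeta=\delta^2/\mu$.

*Condition (ii).* Let

$$a(x)=1-\langle\pi(x),\pi(x^*)\rangle=\frac{32\,\|x-x^*\|^2}{(16+\|x\|^2)(16+\|x^*\|^2)} .$$

Then $c\min(1,\|x-x^*\|^2)\le a(x)\le2$. The perturbation $P$ is independent of $Q$, so the whole run can be simulated from an exact oracle for $\nabla Q$. By Lemma B.1, with probability at least $1-\gamma$, the first $n$ queries have $a\ge c\rho^{2n}$.

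Let $a_1,\dots,a_n$ be the $n$ *largest* values of $a$ among all $T$ queries, counted with multiplicity. On the same event, each is at least $c\rho^{2n}$. Set

$$h(\theta)=\frac{16}{16+z\cdot z}\prod_{i=1}^n\Big(1-\frac{a(x)}{a_i}\Big).$$

This function equals $1$ at $\bar\theta$. It vanishes at those $n$ queries and lies in $[0,1]$ at all the others. Moreover, $h=\langle w,\Phi\rangle$ for

$$w=\bigotimes_{i=1}^n\frac{\sqrt2}{a_i}\big(a_i-1,\ \pi(x^*)\big).$$

Since $2n^2\le2D/49$,

$$\|w\|\le\prod_i\frac2{a_i}\le C^n\rho^{-2n^2}\le\rho^{-D/20}=\frac\eta\sigma .$$

This proves (ii).

Lemma B.2, with $\gamma\to0$, now gives

$$(\mu+\delta)\sqrt{\mathcal R}+\delta^2/\mu\ge\sigma/\sqrt{T-n+1}.$$

For $T\le\sigma^{-1/2}$, both $\delta$ and $\delta^2\sqrt T/\sigma$ are at most $\sigma^{0.05}/T$. Therefore $\sigma^2/(\mu^2\mathcal R)\le T-n+2$, and $W\ge n-2\ge\sqrt D/8$. ∎

## C Proofs of Propositions 4.1 and 5.1

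Write $H(x)=\nabla^2f(x)$. On both classes,

$$\|g(y)-g(x)-H(x)(y-x)\|\le M\|y-x\|^{1+\beta}.\tag{3}$$

Put $\Lambda=\sigma D^2$, and let $\mathcal E$ be the event that the first $\lceil2D\rceil$ noises have norm at most $\Lambda$. By Assumption 3.1,

$$\mathbb P(\mathcal E^c)\le3(2D+1)e^{-D^2}\le\sigma^2D^{-2}.$$

We will see that steps 1 to 4 use fewer than $2D$ queries. The next three lemmas are deterministic.

**Lemma C.1.** Run heavy ball on a function that satisfies (3) and has curvature in $[\mu,L]$. Let $\Delta_k$ be the displacement from its minimizer. If $\|\Delta_0\|\le c$ and the gradient errors have norm at most $\Lambda'\le c$, then

$$\|\Delta_k\|\le3\phi_k\|\Delta_0\|+2\Lambda'/\mu .$$

*Proof.* Apply (2) with the Hessian at the minimizer. By (3),

$$\|\Delta_k\|\le2\phi_k\|\Delta_0\|+\Lambda'/\mu+\alpha M\sum_{j<k}\phi_{k-1-j}\|\Delta_j\|^{1+\beta}.$$

Since $\phi_{k-1-j}\phi_j\le(j+1)\phi_k/\rho$, we have $\sum_{j<k}\phi_{k-1-j}\phi_j^{1+\beta}\le C\phi_k$. If the claim holds for all $j<k$, the last term above is thus at most $C(\phi_k\|\Delta_0\|^{1+\beta}+\Lambda'^{\,1+\beta})$. For small $c$ this is at most $\phi_k\|\Delta_0\|+\Lambda'/\mu$, which completes the induction. ∎

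**Lemma C.2.** Suppose the noises have norm at most $\Lambda$, and $\tau\|v\|\le c$. Then all queries of $\mathrm{Newton}(x,v,\tau,n)$ lie within $C(\tau\|v\|+\Lambda)$ of $x$. Its output $x^+$ satisfies

$$\|x^+-\theta^*\|\le\frac{\|v-g(x)\|}\mu+C\Big(\|x-\theta^*\|^{1+\beta}+\tau^\beta\|v\|^{1+\beta}+\phi_n\|v\|+\frac\Lambda\tau\Big).$$

*Proof.* The routine is heavy ball on $f(y)-\langle g(x)-\tau v,y\rangle$, with gradient errors at most $2\Lambda$. The minimizer $\tilde y$ of this function satisfies $g(\tilde y)-g(x)=-\tau v$, so $\|\tilde y-x\|\le\tau\|v\|/\mu$. Lemma C.1 gives the first claim, together with $\|y_n-\tilde y\|\le C(\phi_n\tau\|v\|+\Lambda)$.

With $H=H(x)$, decompose

$$x^+-\theta^*=\frac{y_n-\tilde y}\tau+\Big[\frac{\tilde y-x}\tau+H^{-1}v\Big]+\big[x-H^{-1}g(x)-\theta^*\big]-H^{-1}(v-g(x)).$$

By (3), the two brackets have norms at most $C\tau^\beta\|v\|^{1+\beta}$ and $C\|x-\theta^*\|^{1+\beta}$. ∎

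Let $\mathrm{Rem}_p(r)$ bound the error of the degree-$p$ Taylor polynomial of $g$ at distance $r$. We may take $Mr^s$ on $\mathcal H_s$ when $p=\lceil s\rceil-1$, and $Mr^{p+1}$ on $\mathcal A$.

**Lemma C.3.** If the noises have norm at most $\Lambda$, then

$$\|\mathsf T_p(y,y')-(g(y')-g(y))\|\le\sigma D^{-2}+2\,\mathrm{Rem}_p(p\lambda\|y'-y\|).$$

*Proof.* For $0\le t\le1$ and $j\ge1$, the product formula for $\ell_j$ gives $|\ell_j(t)|\le\frac tj\binom pj$. The absolute weights of the $p+1$ answers therefore sum to at most $2^{p+1}/\lambda=D^{-4}$, and the noise contributes at most $\Lambda D^{-4}=\sigma D^{-2}$.

Without noise, the formula is exact for polynomials of degree at most $p$. Subtract from $g$ its Taylor polynomial at $y$. The remainders at the nodes and at $y'$ give the second term. ∎

### C.1 Proof of Proposition 4.1

We analyse steps 1 to 4 on the event $\mathcal E$.

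*Step 1.* After $j$ gradient steps, the error is at most $(1-\mu/L)^jR+\Lambda/\mu$. A constant number of steps thus brings us within the range of Lemma C.1. Since $\Lambda=o(r_0)$, a further $\log r_0/\log\rho+O(\log D)$ heavy ball steps give $\|x_0-\theta^*\|\le r_0$.

*Step 2.* Suppose $\|x_k-\theta^*\|\le r_k$, and write $\tau_k=\sigma D^3/r_{k+1}\le1$. Then $\|G(x_k)\|\le Cr_k$, and Lemma C.2 gives

$$\|x_{k+1}-\theta^*\|\le C(r_k^{1+\beta}+r_{k+1}/D)\le r_{k+1}.$$

The queries of this stage lie within $C\tau_kr_k$ of $x_k$, where

$$\tau_kr_k\le\min(r_k,\ D^3\sigma^{1-\beta/4}).$$

In particular, $\|\bar y_k-x_K\|\le Cr_k$. Let $\bar\xi_k$ be the mean noise of the $n_k$ heavy ball queries. Expanding $g$ at $\bar y_k$ by (3), the linear terms cancel, so

$$\|\bar G_k-g(\bar y_k)-\bar\xi_k\|\le C(\tau_kr_k)^{1+\beta}\le CD^6\sigma^{1+\beta/2}\le\sigma D^{-2}.$$

*Step 3.* On $\mathcal H_s$, the remainder in Lemma C.3 is at most $C(D^4r_0)^s\le C\sigma D^{-2}$.

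On $\mathcal A$, put $l=\sqrt{\log(1/\sigma)}$. For $k<K$ we have $\log(1/r_k)=4l(5/4)^k$, and so

$$p_k\le l(4/5)^k+1 .\tag{4}$$

It follows that $Cp_k2^{p_k+1}D^4\le e^{2l}\le r_k^{-1/2}$. The remainder is then at most $Mr_k^{p_k/2}\le M\sigma^2$.

In both cases,

$$\|v-g(x_K)-\bar\xi\|\le C\sigma D^{-2},\qquad\bar\xi=\sum_k\frac{n_k}N\bar\xi_k .$$

The vector $\bar\xi$ is the mean of $N$ noises at predetermined times, so $\mathbb E\|\bar\xi\|^2\le\sigma^2/N$.

*Step 4.* We have $\|v\|\le C\sigma D^3$. Lemma C.2 gives $\|\theta-\theta^*\|\le\|\bar\xi\|/\mu+C\sigma D^{-2}$ on $\mathcal E$. Outside $\mathcal E$, the projection keeps the error at most $2R$.

Now $n_k=\log(r_{k+1}/r_k)/\log\rho+O(\log D)$, so

$$N=D-\log r_0/\log\rho+O(K\log D).$$

Here $K=O(1)$ on $\mathcal H_s$ and $K=O(\log D)$ on $\mathcal A$. Thus $N=\Theta(D)$, and

$$\mathbb E\|\theta-\theta^*\|^2\le\frac{\sigma^2}{\mu^2}\Big(\frac1N+\frac C{D^2}\Big)\le\frac{\sigma^2}{\mu^2j_0}$$

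for an integer $j_0=N-O(1)$.

*Step 5.* For $j\ge j_0\ge L/\mu$, the exact gradient step contracts the distance to $\theta^*$ by $j/(j+1)$. If the risk before the step is at most $\sigma^2/(\mu^2j)$, the risk after it is at most

$$\frac{j^2}{(j+1)^2}\frac{\sigma^2}{\mu^2j}+\frac{\sigma^2}{\mu^2(j+1)^2}=\frac{\sigma^2}{\mu^2(j+1)} .$$

*Counting queries.* Let $T_0$ be the number of queries in steps 1 to 4. We have shown that $W\le T_0-j_0$ for all $T\ge T_0$. Moreover,

$$T_0=D+\sum_{k<K}p_k+O(K\log D),\qquad T_0-j_0=\frac{\log r_0}{\log\rho}+\sum_{k<K}p_k+O(\log D).$$

On $\mathcal H_s$ these are $D+O(\log D)$ and $D/s+O(\log D)$. On $\mathcal A$, by (4), they are $D+O(\sqrt D)$ and $O(\sqrt D)$. ∎

### C.2 Proof of Proposition 5.1

(a) The upper bound follows from Proposition 4.1. Conversely, suppose $\mathcal R\le\varepsilon^2\le\rho^{2D}$. If $T\le D$, treat the output as one more query in Lemma B.1. This gives $\mathcal R\ge c\rho^{2T}$, so in all cases $T\ge D-C$. In particular $T\ge D/s$, and Proposition 3.2 gives $T\ge S+D/s-C$.

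(b) Suppose the guarantee holds. Take $T=\lceil D+C_A\log D\rceil$, with $C_A$ large enough that its first term is at most $\sigma^2/T^2$. Proposition 3.2 gives

$$\frac T{T-D/s+C}\le V+\frac{\mu^2}T .$$

Letting $\sigma\to0$ yields $V\ge s/(s-1)$.

Now fix $V>s/(s-1)$. For $T\ge D+C\log D$ and small enough $\sigma$, Proposition 4.1 gives $T-W\ge T/V$. For smaller $T$, run step 1 of Algorithm 1 for $T$ queries and project on the ball of radius $R$. By Lemma C.1 and the bound on $\mathbb P(\mathcal E^c)$, the risk is at most $C(\phi_T+\Lambda)^2$. Treating $T\le D/2$ and $T>D/2$ separately shows that $\Lambda=D^2\rho^D\le CT^C\rho^T$. The risk is therefore at most $AT^A\rho^{2T}$ for a suitable $A$. ∎

## References

[1] G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[2] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. arXiv:1906.03532, 2019.

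[3] N. S. Aybat, A. Fallah, M. Gürbüzbalaban and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. arXiv:1901.08022, 2019.

[4] F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. NIPS, 2011.

[5] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 1938.

[6] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[7] A. Dieuleveut, N. Flammarion and F. Bach. Harder, better, faster, stronger convergence rates for least-squares regression. *JMLR*, 2017.

[8] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.

[9] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization*, 2013.

[10] C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024.

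[11] J. L. Hodges and E. L. Lehmann. Deficiency. *Annals of Mathematical Statistics*, 1970.

[12] W.-J. Jang and S.-H. Lee. Accelerating LMO-based optimization via implicit gradient transport. arXiv:2605.05577, 2026.

[13] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[14] D. Knoll and D. Keyes. Jacobian-free Newton–Krylov methods: a survey of approaches and applications. *Journal of Computational Physics*, 2004.

[15] C. J. Li, W. Mou, M. Wainwright and M. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

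[18] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.

[19] B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990. (An early use, in stochastic optimization, of localized Hölder perturbations like those of Appendix B.1.)

[20] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[21] B. Van Scoy and L. Lessard. The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059, 2021.
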